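# THE MODIFIED HESSENBERG PROCESS CAN DIVERGE FOR EVERY CHOICE OF PIVOTS ON POSITIVE DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Hessenberg process is a truncated Krylov subspace method without inner products. Each new vector is combined with the $p$ preceding ones so that $p$ of its components vanish. We study the best possible choice of these components, in exact arithmetic and without restarts. For every $p\ge2$ we construct a symmetric positive definite system of order $p+1$ on which no choice gives convergence. For $p\ge4$ the condition number can be $O(p^2)$, with every choice giving geometric divergence and no residual smaller than the initial one. For $p\ge5$ and $\kappa\ge131$, we determine within a factor $O(\sqrt p)$ the smallest relative residual that can be guaranteed on symmetric positive definite systems of condition number at most $\kappa$. Convergent choices do exist for such systems when $p=1$, and for H-matrices with positive diagonal for all $p$.

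**1. Introduction.** Among the oblique projection methods considered by Saad [8] is a truncated form of Hessenberg's reduction, called there the modified Hessenberg process. The incomplete orthogonalization method I.O.M.($p$) makes each new Krylov vector orthogonal to its $p$ predecessors. The modified Hessenberg process uses these predecessors to annihilate $p$ components instead. In [8, §§ 3.2.3 and 6.4], Saad asks where the zeros should be placed, reports good results with two rules, and leaves the search for better rules open. The error bounds of [8, § 5] do not settle the question, since their constants depend on the choice and are not known a priori.

The later work known to us concerns methods that keep the whole basis, at least until a restart. These include CMRH [9], whose residual can be compared with that of GMRES through the condition number of the basis [10], restarted Hessenberg methods [6], and inner product free methods for inverse problems [2]. Selected components of a full Krylov basis also appear in the Krylov–simplex method [11] and in deterministic sketching [1]. Among truncated methods with inner products, Orthomin($p$) converges whenever the symmetric part of the matrix is positive definite [5], although a larger $p$ need not improve its rate [4]. We know of no convergence result, positive or negative, for the truncated Hessenberg process.

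We will obtain lower bounds that hold for all rules at once, including rules that know the matrix and look arbitrarily far ahead. The examples are symmetric and positive definite, so that I.O.M.(2) reduces on them to the conjugate gradient method. Nevertheless, for each $p\ge2$ there is such a system on which every rule fails. For $p\ge4$, every rule can be made to diverge geometrically with a condition number $O(p^2)$, without ever improving on the initial residual. For this last property, the order $p^2$ is optimal apart from a factor $\log^2p$.

A second construction, for $p\ge5$ and $\kappa\ge131$, shows that reducing the residual by a factor $\varepsilon$ on all positive definite systems of condition number at most $\kappa$ requires $p$ to be at least of order $\sqrt\kappa\,\log(c/\varepsilon)$, where $c$ is an absolute constant. In the worst case, the process must therefore keep about as many vectors as the conjugate gradient method takes steps.

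Section 2 describes the process and reduces it to a relaxation scheme for certain systems of order $p+1$. The divergent examples are built in § 3, and the attainable accuracy is determined in § 4. Two convergent choices are given in § 5. The last section discusses the scope of the examples.

**2. The modified Hessenberg process.**

**2.1. Definitions and notation.** Let $A$ be a real nonsingular $n\times n$ matrix, let $r_0=b-Ax_0\ne0$, and let $K_j=\operatorname{span}[r_0,\dots,A^{j-1}r_0]$. Norms are Euclidean unless otherwise stated, and "positive definite" includes symmetry.

ALGORITHM 1.

1. Set $v_1:=r_0/\|r_0\|$.
2. For $j=1,2,\dots$, let $j_0=\max\{1,j-p+1\}$ and $W_j=\operatorname{span}[v_{j_0},\dots,v_j]$, and do:
   - Choose a set $S_j$ of $\min\{j,p\}$ positions on which no nonzero vector of $W_j$ vanishes.
   - Determine the $h_{ij}$ so that $\hat v_{j+1}:=Av_j-\sum_{i=j_0}^jh_{ij}v_i$ vanishes on $S_j$.
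   - Stop if $\hat v_{j+1}=0$. Otherwise set $h_{j+1,j}:=\|\hat v_{j+1}\|$ and $v_{j+1}:=\hat v_{j+1}/h_{j+1,j}$.

The condition on $S_j$ says only that the zeros determine the coefficients. Any sequence of such choices will be called a *run*. Put $V_j=[v_1,\dots,v_j]$, and let $H_j$ be the $j\times j$ Hessenberg matrix of the coefficients. When $H_j$ is nonsingular, the approximate solution is
$$x_j=x_0+\|r_0\|V_jH_j^{-1}e_1,$$
and its residual is denoted by $r_j$. The normalization of the vectors has no effect on $x_j$.

We use a standard expression for $r_j$; see, e.g., [7]. Define
$$\pi_1=1,\qquad \hat\pi_{j+1}=-\sum_{i=j_0}^jh_{ij}\pi_i,\qquad \pi_{j+1}=\hat\pi_{j+1}/h_{j+1,j}.\tag{2.1}$$
Then $(\pi_1,\dots,\pi_j)H_j=-\hat\pi_{j+1}e_j^T$, and any left null vector of $H_j$ is a multiple of $(\pi_1,\dots,\pi_j)$. Hence $x_j$ exists if and only if $\hat\pi_{j+1}\ne0$. In that case, the relation $AV_j=V_jH_j+\hat v_{j+1}e_j^T$ gives
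$$r_j=\|r_0\|\,\hat v_{j+1}/\hat\pi_{j+1}.\tag{2.2}$$
Thus $\|r_j\|=\|r_0\|/|\pi_{j+1}|$ unless the run stops at step $j$. A run that stops yields the exact solution if $\hat\pi_{j+1}\ne0$, and is said to *break down* otherwise.

**2.2. Systems of order $p+1$.** Let $n=p+1\ge3$. Partition the $n$ positions into groups, consisting of singletons, pairs and at most one triple. An orthonormal basis $q_1,\dots,q_n$ is *grouped* if each $q_j$ vanishes outside one group, denoted by $C_j$. If there is a triple, we require its basis vectors to be proportional to
$$(1,1,\sqrt2),\qquad(1,1,-\sqrt2),\qquad(1,-1,0),\tag{2.3}$$
in this order, the last being $q_n$.

An ordering $i_1,\dots,i_n$ of the positions is *admissible* if $i_j\in C_j$ for all $j$ and, when there is a triple, $i_n$ is one of its first two positions. Orderings are extended periodically by $i_{j+n}=i_j$.

LEMMA 1. *Let $A$ be symmetric, and tridiagonal and unreduced in a grouped basis, and let $r_0=q_1$. In every run, $v_j$ vanishes outside $C_j$ for $j\le n$. If $q_j$ is the last basis vector of its group, $v_j$ is a coordinate vector up to sign. Moreover, there is an admissible ordering such that, for $j\ge n$ and as long as the run lasts,*
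$$v_j=\pm e_{i_j},\qquad W_j=e_{i_{j+1}}^\perp,\qquad \hat v_{j+1}=\pm a_{i_ji_{j+1}}e_{i_{j+1}}.\tag{2.4}$$

*Proof.* For $j<n$ we have $W_j=K_j=\operatorname{span}[q_1,\dots,q_j]$. The vectors of $K_{j+1}$ that vanish on $S_j$ are the multiples of $v_{j+1}$. The support of $v_{j+1}$ is therefore minimal among the supports of nonzero vectors of $K_{j+1}$.

Since $K_{j+1}$ is the direct sum of its parts on the groups, this support lies in one group. That group is $C_{j+1}$, because $v_{j+1}\notin K_j$. If $q_{j+1}$ is the last basis vector of its group, all coordinate vectors of the group belong to $K_{j+1}$, and $v_{j+1}$ is one of them up to sign.

On the triple, minimality makes the second vector proportional to $(1,1,0)$ or $(0,0,1)$. The third is not in $K_{n-1}$, so it is proportional to $(1,0,0)$ or $(0,1,0)$. In each case these two vectors span a coordinate plane. Consequently there is an admissible ordering with
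$$\operatorname{span}[v_k,\dots,v_n]=\operatorname{span}[e_{i_k},\dots,e_{i_n}],\qquad k=1,\dots,n.$$
In particular $W_n=e_{i_1}^\perp$. Whenever $W_j=e_{i_{j+1}}^\perp$, the set $S_j$ must consist of all positions other than $i_{j+1}$. Now (2.4) follows by induction. □

For $j\ge n$, define $z_j$ by $(z_j,v_i)=\pi_i$ for $j-p\le i\le j$. By (2.1), the first of these vectors is determined by
$$(z_n,q_1)=1,\qquad Az_n\in\operatorname{span}[q_n].\tag{2.5}$$
By (2.1) and (2.4), the following ones obey the rule
$$z_{j+1}-z_j\in\operatorname{span}[e_{i_{j+1}}],\qquad (Az_{j+1})_{i_j}=0.\tag{2.6}$$
This resembles the Gauss–Seidel iteration for $Az=0$, except that each equation is solved for the *next* unknown. By (2.2), convergence of this relaxation to zero means divergence of Algorithm 1. If $a_{i_ji_{j+1}}=0$, the run stops, and it breaks down exactly when $(Az_j)_{i_j}=0$.

To study (2.6), number the positions according to the ordering. Form $A(w)$ from $A$ by multiplying the entries $(k,l)$ with $l\ge k+2$ by $w$, and dividing the entry $(n,1)$ by $w$. Set
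$$\chi(w)=w\det A(w).$$
Multiplying the last row of $A(w)$ by $w$ gives a matrix $B_0+wB_1$, and $n$ steps of (2.6) read $B_0z_{(k+1)n}+B_1z_{kn}=0$. We have
$$\chi(0)=\det B_0=(-1)^{n-1}a_{12}a_{23}\cdots a_{n-1,n}a_{n1}.$$
Thus, when $\chi(0)\ne0$, the run never stops, and with $M=-B_0^{-1}B_1$,
$$z_{(k+1)n}=Mz_{kn},\qquad\chi(w)=\chi(0)\det(I-wM).\tag{2.7}$$

The matrix $M$ is the product of the $n$ elementary steps, so $\chi$ is unchanged by a cyclic shift of the ordering. It is also unchanged by a change of sign of a variable.

**2.3. The cases $p=2$ and $p=3$.**

PROPOSITION 1. *Let $r_0=e_1$ and, for $p=2$ and $p=3$ respectively, let $A$ be the positive definite matrix*
$$\begin{bmatrix}4&3&2\\3&4&3\\2&3&4\end{bmatrix},\qquad\begin{bmatrix}5&3&0&2\\3&5&3&0\\0&3&5&-3\\2&0&-3&5\end{bmatrix}.$$
*Then no run stops, and in every run the residual norms are bounded away from zero.*

*Proof.* In both cases $\dim K_n=n$, and the Lanczos basis is grouped. The groups are $\{1\},\{2,3\}$ in the first case. In the second, the basis alternates between $\{1,3\}$ and $\{2,4\}$.

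In each admissible ordering, $A$ is tridiagonal apart from its two corner entries. Hence $\chi(w)=\chi(0)(1-w)^2+w\det A$, which equals $18(1-w)^2+12w$ or $54(1-w)^2+75w$. Each of these has two distinct zeros of modulus one. The powers of $M$ are therefore bounded, and so are the $\pi_j$. □

**3. Divergence for every choice of the positions.**

**3.1. The main result and a reduction.**

PROPOSITION 2. *There are absolute constants $c,C>0$ with the following property. For every $p\ge4$ there are a positive definite matrix $A$ of order $p+1$, with condition number at most $Cp^2$, and a vector $r_0$ such that no run stops, every run has infinitely many approximate solutions, and*
$$\|r_j\|\ge e^{cj/p}\|r_0\|\tag{3.1}$$
*in every run, for every $j$ for which $x_j$ exists.*

The next lemma allows us to work with singular and reduced matrices, for which $\chi$ is easier to compute. We write $D$ for the closed disk $|w|\le1$.

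LEMMA 2. *Let $A_0$ be positive semidefinite and tridiagonal in a grouped basis, possibly with zeros next to the diagonal. Let its null space be spanned by $\xi$, where $(\xi,q_1)=1$. Assume that, for each admissible ordering, $\chi(0)>0$ and the only zero of $\chi$ in $D$ is a simple zero at $w=1$.*

*Then, by altering the zeros next to the diagonal and adding a multiple of $I$, one obtains an unreduced positive definite matrix $A$ with the following property. For each admissible ordering, $\chi(0)>0$ and there is $\zeta\in(0,1)$ such that*
$$\|z_{kn}-\zeta^{k-1}\xi\|\le\zeta^{k-1}/25,\qquad k=1,2,\dots.\tag{3.2}$$

*Proof of lemma.* Replace the zeros next to the diagonal by $\eta\ne0$, and shift the result so that its smallest eigenvalue is zero. Call this matrix $A_1$. There are finitely many orderings, so we can fix $\eta$ small enough that the following hold:

- The null space of $A_1$ is spanned by a vector $\xi'$ with $(\xi',q_1)=1$ and $\|\xi'-\xi\|\le1/50$.
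- For each admissible ordering, $\chi(0)>0$, and $M$ has one simple eigenvalue near $1$ and all others in the open unit disk.

The eigenvalue near $1$ equals $1$, since $M\xi'=\xi'$.

Take $A=A_1+\lambda I$ with $\lambda>0$ small. The eigenvalue $1$ of $M$ becomes a real simple eigenvalue $\zeta$. If the other eigenvalues are $\zeta_i$, then (2.7) gives
$$0<\det A=\chi(0)(1-\zeta)\prod_i(1-\zeta_i).$$
The product is positive, so $\zeta<1$.

Let $P$ be the spectral projector belonging to $\zeta$. For some $\zeta_0<1$ we have $\|M^k(I-P)\|=O(\zeta_0^k)$, uniformly for small $\lambda$. Because $A_1$ is unreduced, the solution $z_n$ of (2.5) depends continuously on $\lambda$, and it equals $\xi'$ at $\lambda=0$. Thus $Pz_n\to\xi'$ and $(I-P)z_n\to0$ as $\lambda\to0$. Since
$$z_{kn}=\zeta^{k-1}Pz_n+M^{k-1}(I-P)z_n,$$
inequality (3.2) holds for small $\lambda$. □

We now build two families of matrices $A_0$. A matrix will be specified by its quadratic form, and each $q_i$ by a linear form proportional to $(x,q_i)$. We put
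$$u=1-w,\qquad E=\begin{bmatrix}0&1\\0&0\end{bmatrix},$$
and use repeatedly that $\operatorname{Re}u\ge0$ on $D$.

**3.2. An example of each order $n\ge5$.** Let $k=\lfloor(n-1)/2\rfloor\ge2$. The variables are $k$ pairs $(\alpha_j,\beta_j)$, a singleton $g$ and, if $n$ is even, a singleton $f$. Put $s_j=\alpha_j+\beta_j$ and $d_j=\alpha_j-\beta_j$. The basis is
$$d_1,\dots,d_k,\ [f],\ s_k,\dots,s_1,\ g,$$
and the form is
$$(s_1-g)^2+\sum_{j=1}^{k-1}(s_{j+1}-s_j)^2+\sum_{j=2}^{k-1}\delta_jd_j^2+\mu s_k^2+\Big(\mu+\frac1k\Big)d_k^2+\big[(d_k-f)^2\big].\tag{3.3}$$
The items in square brackets are present only for even $n$. Let $\gamma=1$ for even $n$ and $\gamma=1-1/k$ for odd $n$. We define $\mu>0$ by $4\mu(k\mu+1)=\gamma$. The numbers $\delta_j>0$ are chosen below.

The matrix is semidefinite and tridiagonal in this basis, and its null space is spanned by $\xi=q_1$. The form is invariant under each exchange $\alpha_j\leftrightarrow\beta_j$, provided $f$ changes sign when $j=k$. All admissible orderings therefore have the same $\chi$ as
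$$\alpha_k,\dots,\alpha_1,\ g,\ \beta_1,\dots,\beta_k,\ [f].$$

Let $J=\begin{bmatrix}1&w\\1&1\end{bmatrix}$. In $A(w)$, a term $s_j^2$ contributes $J$ to the diagonal block of the $j$th pair, and a term $d_j^2$ contributes $2I-J$. Both blocks coupling two consecutive pairs equal $-J$. The only exception is the entry $(n,1)$ for odd $n$, which is treated below.

Eliminate $g$, and then the pairs $1,\dots,k-1$. For $w\ne1$, the pivot blocks are
$$G_1=J-uE,\qquad G_j=2J+\delta_j(2I-J)-JG_{j-1}^{-1}J.$$
To follow this recursion, consider $N_j(\delta)=J-(u/j)E+\delta(2I-J)$. Direct calculation gives
$$\det N_j(\delta)=4\delta+(1-\delta)\Big(1-\delta+\frac1j\Big)u,\qquad JN_j(0)^{-1}J=J+\frac{u}{j+1}E.\tag{3.4}$$
For $0<\delta\le\frac12$, the determinant does not vanish on $D$, and its modulus is at least $|u|/4$.

The difference $JN_j(\delta)^{-1}J-J-uE/(j+1)$, multiplied by this determinant, is a polynomial in $\delta$ and $u$. It vanishes for $\delta=0$ by (3.4). It also vanishes for $u=0$, since then $N_j(\delta)J=J^2=2J$. It is therefore divisible by $\delta u$, and
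$$JN_j(\delta)^{-1}J=J+\frac u{j+1}E+O(\delta)\quad\text{uniformly on }D.\tag{3.5}$$

We have $G_1=N_1(0)$ and $\det G_1=2u$. Choose $\delta_{k-1},\delta_{k-2},\dots,\delta_2$ in this order, each sufficiently small in terms of those already chosen. By (3.4) and (3.5), each $G_j$ with $2\le j<k$ is then as close as we wish to $N_j(\delta_j)$. In particular, its determinant is nonzero on $D$ and positive at $0$. Likewise, $JG_{k-1}^{-1}J$ is as close as we wish to $J+uE/k$.

It remains to examine the last pair. For odd $n$, the entry $(n,1)$ of $A_0$ is $1-1/k$, and dividing it by $w$ adds $\gamma(u/w)E^T$ to the last block. For even $n$, the term $(d_k-f)^2$ contributes, after elimination of $f$,
$$2I-J-\begin{bmatrix}-w\\1\end{bmatrix}\begin{bmatrix}-1/w&1\end{bmatrix}=\frac uwE^T.$$
In both cases the last block is, up to an arbitrarily small uniform error,
$$\begin{bmatrix}2\mu+1/k&-1/k\\-1/k+\gamma u/w&2\mu+1/k\end{bmatrix}.$$
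The determinant of this matrix, multiplied by $w$, is $4\mu(\mu+1/k)w+\gamma u/k=\gamma/k$. Hence $\chi(w)/(1-w)$ is nonzero on $D$ and positive at $0$, and Lemma 2 applies.

**3.3. An example of order 11.** The preceding construction gives no useful bound on the condition number as $n$ grows. For that purpose we need an example whose basis contains two consecutive singletons, between which others can be inserted.

Take two pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, with sums $s,s'$ and differences $d,d'$. Take also four singletons $g,g',y,y'$ and a triple $(f_1,f_2,f_3)$. Following (2.3), put
$$X=f_1+f_2+\sqrt2f_3,\qquad Y=f_1+f_2-\sqrt2f_3,\qquad Z=f_1-f_2.$$
The basis is $d,g,s,X,y,y',Y,s',g',d',Z$, and the form is
$$\begin{aligned}&(X+y)^2+10(y-y')^2+(Y-y')^2+Z^2+\mu(y^2+y'^2)\\&\quad+(s-\tau X)^2+(1-\delta)(d-2g)^2\\&\quad+(s'-\tau Y)^2+(1-\delta-\delta^2)(d'-2g')^2+\delta^2d'^2.\end{aligned}\tag{3.6}$$
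Here $\tau^2=8\delta$, and $\mu,\delta>0$ are small. The matrix is semidefinite and tridiagonal in this basis. Its null space is spanned by the vector $\xi$ with $(\alpha,g,\beta)=(1,1,-1)/\sqrt2$ and all other components zero.

Exchanges within a pair, and the exchange of $f_1$ and $f_2$, preserve the form up to the signs of $g$ and $g'$. After a cyclic shift, we therefore need only consider
$$y',\ F_1,\ \alpha',g',\beta',\ F_2,\ \alpha,g,\beta,\ F_3,\ y,$$
where $(F_1,F_2,F_3)$ is $(f_1,f_2,f_3)$ or $(f_3,f_2,f_1)$.

Eliminate $g$ and $g'$ from $A(w)$; the pivots are positive constants. The diagonal block of each pair becomes
$$G=\begin{bmatrix}1+\nu&1-\nu-\delta u\\1-\nu&1+\nu\end{bmatrix},\qquad\det G=4\nu+(1-\nu)\delta u,$$
with $\nu=0$ for the unprimed pair and $\nu=\delta^2$ for the primed one. Since $|\det G|\ge\max\{4\nu,(1-\nu)\delta|u|\}$ on $D$, we have
$$G^{-1}=\frac1{\det G}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+O(1),\tag{3.7}$$
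uniformly for $w\in D\setminus\{1\}$ as $\delta\to0$.

Each pair is coupled only to the triple, by entries of size $O(\tau)$. Suppose that the pair lies between $F_i$ and $F_{i+1}$. The coupling in the row of $F_i$ is a multiple of $(1,w)$, and that in the column of $F_{i+1}$ is a multiple of $(w,1)^T$. All other couplings are multiples of $(1,1)$ or its transpose, and annihilate the first term of (3.7).

Up to $O(\delta)$, eliminating the pair therefore changes only the entry $(F_i,F_{i+1})$. It adds to that entry the quantity
$$\tau^2u^2/\det G=8u+O(\delta),$$
multiplied by the coefficients of $F_i$ and $F_{i+1}$ in the relevant form $X$ or $Y$.

Divide the row and column of $f_3$ by $\sqrt2$, and change the sign of $y'$. For the first ordering, the remaining matrix is, up to a uniform error $O(\delta)$,
$$R(w)=\begin{bmatrix}11+\mu&1&w&-w&10w\\1&3&w+8u&0&w\\1&1&3&8u&w\\-1&0&0&2&1\\10/w&1&1&1&11+\mu\end{bmatrix}.$$
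For the second ordering, change the sign of $f_3$ as well. The result is the reflection of $R(w)$ in its antidiagonal, which has the same determinant.

For $\mu=0$, expansion gives
$$w\det R(w)=(1-w)(640-518w-523w^2+561w^3).\tag{3.8}$$
The cubic changes sign between $-1.04$ and $-1.03$. Its other two zeros then have sum between $1.96$ and $1.98$ and product greater than $1.09$. They are thus complex conjugates of modulus greater than one, and the cubic has no zero in $D$.

For small $\mu>0$, the zero at $1$ remains real and simple. It moves to the right of $1$, because $w\det R(w)$ is positive at $w=0$ and $R(1)$ is positive definite. Fix such a $\mu$, so that $w\det R(w)$ has no zero in $D$, and then take $\delta$ small.

The only zero of $\chi$ in $D$ now comes from the factor $\det G=\delta u$ of the unprimed pair, and $\chi(0)>0$. Lemma 2 applies again.

**3.4. Proof of Proposition 2.** For $5\le n\le10$, apply Lemma 2 to (3.3). For $n=11$, apply it to (3.6), and call the resulting matrix $\tilde A$.

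For $n=9+m>11$, insert singletons so that $y,y'$ is replaced in the basis by $y_1,\dots,y_m$, with $y_1=y$ and $y_m=y'$. In the form of $\tilde A$, replace $10(y-y')^2$ by
$$10(m-1)\sum_{i=1}^{m-1}(y_i-y_{i+1})^2.$$
The new matrix $A$ is unreduced and tridiagonal in a grouped basis.

Let $\tilde x$ consist of the eleven old components of $x$. Let $\eta_i$ be the deviation of $y_i$ from the linear interpolant of $y_1$ and $y_m$. Then
$$(Ax,x)=(\tilde A\tilde x,\tilde x)+10(m-1)\sum_i(\eta_i-\eta_{i+1})^2\ge(\tilde A\tilde x,\tilde x)+10\max_i\eta_i^2.$$
Every component of $x$ is thus bounded by an absolute constant times $(Ax,x)^{1/2}$, so $\|A^{-1}\|=O(n)$. Also $\|A\|=O(n)$, and the condition number is $O(p^2)$.

We next compare the relaxations for $A$ and $\tilde A$. The equations of $y_2,\dots,y_{m-1}$ say that the $y_i$ are in arithmetic progression. When they hold,
$$(m-1)(y_2-y_1)=(m-1)(y_m-y_{m-1})=y_m-y_1.$$
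The equations of $y_1$ and $y_m$ then coincide with those of $y$ and $y'$ for $\tilde A$. This applies to (2.5). It also applies to each sweep of (2.6), in which $y_2,\dots,y_m$ are computed consecutively while all other components stay fixed. Hence the old components of $z_{kn}$ are those obtained for $\tilde A$ with the corresponding ordering, and the new components lie between $y$ and $y'$.

In all our examples, the nonzero components of $\xi$ have modulus $1/\sqrt2$. They lie in the pair $C_1$ and possibly in one singleton, which is neither $y$ nor $y'$. By Lemma 1, each $v_j$ with $j\ge2$ is supported in one group, and is either a coordinate vector up to sign or orthogonal to $\xi$. For $j\ge2$ and $(k-1)n<j\le kn$, inequality (3.2) therefore gives
$$|\pi_j|=|(z_{kn},v_j)|\le\Big(\frac1{\sqrt2}+\frac1{25}\Big)\zeta^{k-1}\le\frac34\zeta^{k-1}.$$

Lemma 2 has been applied to seven matrices only, so finitely many values of $\zeta$ occur. Let $\zeta_*<1$ be the largest of these values and $3/4$. Then
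$$|\pi_{j+1}|\le\zeta_*^{(j+1)/n}\le\zeta_*^{j/(2p)},\qquad j\ge1,$$
and (3.1) follows from (2.2).

No run stops, because all entries $a_{i_ji_{j+1}}$ are nonzero. Finally, (3.2) shows that $\pi_j\ne0$ whenever $j\ge n$ and $i_j\in C_1$, so infinitely many approximate solutions exist. □

**4. The attainable accuracy.** Define
$$\mathcal E(p,\kappa)=\sup_{A,\,r_0}\ \inf_{\text{runs}}\ \inf_{j\ge0}\frac{\|r_j\|}{\|r_0\|},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Here $A$ ranges over the positive definite matrices of any order with condition number at most $\kappa$. The index $j$ ranges over the steps at which $x_j$ exists, with no limit on their number.

PROPOSITION 3. *There is an absolute constant $c>0$ such that, for $p\ge5$ and $\kappa\ge131$,*
$$c\rho^p\le\mathcal E(p,\kappa)\le2\sqrt{p+1}\,\rho^p.\tag{4.1}$$
*The upper bound holds for all $p\ge1$ and $\kappa>1$, and is achieved within the first $p$ steps. The lower bound holds for a system on which every run breaks down at step $p+4$.*

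*Proof of the upper bound.* We use the Cauchy–Binet argument familiar from volume sampling [3]. If $\dim K_{p+1}\le p$, every run finds the exact solution within $p$ steps. Otherwise, let the columns of $Q$ be an orthonormal basis of $K_{p+1}$.

Define a linear functional on $K_{p+1}$ by $\phi(\psi(A)r_0)=\psi(0)$ for polynomials $\psi$ of degree at most $p$. Its norm is $1/\varepsilon'_p$, where $\varepsilon'_p=\min_{z\in K_p}\|r_0-Az\|$. The Chebyshev bound gives $\varepsilon'_p\le2\rho^p\|r_0\|$.

For a set $S$ of $p$ positions, let $Q_S$ consist of the corresponding rows of $Q$. Define $c_S$ by $(c_S,x)=\det[x,Q_S^T]$. Then $Q_Sc_S=0$, and the Cauchy–Binet formula gives $\sum_S(c_S,x)^2=\|x\|^2$ for every $x$. Hence
$$\sum_S\phi(Qc_S)^2=(\varepsilon_p')^{-2},\qquad\sum_S\|Qc_S\|^2=p+1.$$
For some $S$, the vector $r=Qc_S/\phi(Qc_S)$ is therefore defined and satisfies $\|r\|\le\sqrt{p+1}\,\varepsilon'_p$.

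Since $c_S\ne0$, the only vectors of $K_{p+1}$ vanishing on $S$ are the multiples of $r$. Let $j\le p$ be the least index with $r\in K_{j+1}$. If $j=0$, then $r=r_0$. Otherwise, no nonzero vector of $W_j=K_j$ vanishes on $S$, so we may choose $S_j\subset S$. Then $\hat v_{j+1}$ is a nonzero multiple of $r$, and $\hat\pi_{j+1}=\|r_0\|\phi(\hat v_{j+1})$. By (2.2), $r_j=r$.

*Proof of the lower bound.* Let $n=p+1\ge6$, and write $t_i=(x,q_i)$. We use two pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, with
$$t_2=\frac{\alpha+\beta}{\sqrt2},\qquad t_n=\frac{\alpha-\beta}{\sqrt2},\qquad t_3=\frac{\alpha'+2\beta'}{\sqrt5},\qquad t_4=\frac{2\alpha'-\beta'}{\sqrt5}.$$
All other $t_i$ are singletons. Put $\ell=((\kappa-1)/4)^{1/4}\ge1$ and
$$\Phi=t_1^2+4t_1t_2+8t_2^2+2t_2(\alpha'+2\beta')+\alpha'^2+4\beta'^2+t_n^2.$$
Take $r_0=q_1$, and define $A$ by the form
$$10\Phi-t_4^2-t_n^2+(t_4-\ell t_5)^2+(t_n-\ell t_{n-1})^2+\sum_{i=5}^{n-1}t_i^2+\ell^4\sum_{i=5}^{n-2}(t_i-t_{i+1})^2.$$
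This matrix is unreduced and tridiagonal in the basis $q_i$. Its entry in position $(\alpha',\beta')$ is zero.

The five eigenvalues of $\Phi$ are at most $13$ by Gershgorin's theorem. They exceed $1/5$, since $7.8>4/0.8+1/0.8+4/3.8$. It follows that $A\succeq I$. Bounding each squared difference by twice the sum of the squares gives $\|A\|\le\max\{131,1+4\ell^4\}=\kappa$.

Consider any run. For some sign $\sigma$, its ordering satisfies
$$e_{i_1}=q_1,\qquad e_{i_2}=(q_2-\sigma q_n)/\sqrt2,\qquad e_{i_n}=(q_2+\sigma q_n)/\sqrt2.$$
Put $a=1$ if $i_3$ is the position of $\alpha'$, and $a=2$ if it is that of $\beta'$. By (2.5), we can write $Az_n=10\sigma\omega q_n$.

The next three corrections in (2.6) have the form $d_1q_1$, $d_2(q_2-\sigma q_n)$ and $d_3e_{i_3}$. They are determined by
$$\omega+2d_1=0,\qquad d_1+2d_2=0,\qquad-\omega+2d_1+9d_2+ad_3=0.$$
Thus $d_1=-\omega/2$, $d_2=\omega/4$ and $ad_3=-\omega/4$. Consequently
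$$(Az_{n+3})_{i_3}=10(ad_2+a^2d_3)=0.$$
Since also $a_{i_3i_4}=0$, the run breaks down at step $n+3=p+4$.

It remains to bound the $\pi_j$. Let the $t_i$ now be the coordinates of $z_n$. The condition $t_1=1$ and the first four tridiagonal equations determine $t_2,t_3,t_4$ and $\ell t_5$ as absolute constants. Set
$$\theta_4=\ell t_5-t_4,\qquad\theta_i=\ell^3(t_{i+1}-t_i)\quad(5\le i\le n-2),\qquad\theta_{n-1}=t_n-\ell t_{n-1}.$$
With $h=\ell^{-2}$, equations $5,\dots,n-1$ read $\theta_i=\theta_{i-1}+h\ell t_i$. Therefore
$$\begin{bmatrix}\ell t_{i+1}\\\theta_i\end{bmatrix}=\begin{bmatrix}1+h^2&h\\h&1\end{bmatrix}\begin{bmatrix}\ell t_i\\\theta_{i-1}\end{bmatrix},\qquad5\le i\le n-2.$$
This symmetric matrix has determinant $1$ and trace $2+4/(\kappa-1)=\rho+1/\rho$, so its norm is $1/\rho$.

All the $t_i$, and $10\sigma\omega=9t_n+\theta_{n-1}$, are thus $O(\rho^{-p})$ with absolute constants. The same holds for the three corrections. Each $v_j$ lies in the span of at most two of the $q_i$. Hence $|\pi_j|=O(\rho^{-p})$ for $j\le n+3$, and (2.2) gives the lower bound. □

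*Remark.* Since $\rho\le e^{-2/\sqrt\kappa}$, the upper bound shows that a positive definite system on which no run improves the initial residual must have
$$\kappa\ge\left(\frac{4p}{\ln(4p+4)}\right)^2.$$
The condition number in Proposition 2 is therefore optimal up to a factor $O(\log^2p)$.

**5. Two convergent choices.** We first show that the restriction $p\ge2$ in our examples is necessary.

PROPOSITION 4. *Let $p=1$, and let $A$ be positive definite with condition number $\kappa$. For every $r_0$ there is a run in which each step satisfies*
$$(A^{-1}r_j,r_j)\le\Big(1-\frac1{6\kappa}\Big)(A^{-1}r_{j-1},r_{j-1}).$$

*Proof.* Write $r=r_{j-1}$, and put $\theta_i=(Ar,e_i)/(r,e_i)$ whenever $(r,e_i)\ne0$. If $\theta_i\ne0$, the choice $S_j=\{i\}$ gives $r_j=r-Ar/\theta_i$.

With the weights $(r,e_i)^2/\|r\|^2$, the $\theta_i$ have mean $\bar\theta=(Ar,r)/\|r\|^2$ and mean square at most $\|A\|\bar\theta$. Some $\theta_i$ lies in $[3\bar\theta/4,\,4\|A\|]$. Otherwise we would have $\theta_i<3\bar\theta/4+\theta_i^2/(4\|A\|)$ for all $i$, and averaging would give $\bar\theta<\bar\theta$.

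For such an $i$, the quantity $(A^{-1}r,r)$ decreases by
$$\frac{\|r\|^2}{\theta_i}\Big(2-\frac{\bar\theta}{\theta_i}\Big)\ge\frac{\|r\|^2}{6\|A\|}\ge\frac{(A^{-1}r,r)}{6\kappa}.\qquad\square$$

The second choice rests on the classical fact that some best $\ell_1$ approximation interpolates. Vanroose and Cornelis [11] use this fact for the full Krylov subspace.

PROPOSITION 5. *Let $|x|=\sum_i\omega_i|(x,e_i)|$ with all $\omega_i>0$. Suppose that, for some $\tau$, the induced norm of $I-\tau A$ is $\theta<1$. Then for every $p$ and every $r_0$ there is a run without breakdown in which $|r_j|\le\theta|r_{j-1}|$ at each step.*

*Proof.* Let $F$ be the affine hull of the residuals $r_{j_0-1},\dots,r_{j-1}$, which form a basis of $W_j$. Assume inductively that $r_{j-1}$ has least norm in $F$. The vector $r'=(I-\tau A)r_{j-1}$ has smaller norm, so $r'\notin F$.

If $r'\in W_j$, then $Ar_{j-1}$ is a combination of these residuals whose coefficients have nonzero sum. This means that $\hat v_{j+1}=0$ and $\hat\pi_{j+1}\ne0$, so $x_j$ is exact.

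Otherwise, let $F'$ be the affine hull of $F$ and $r'$. It is a hyperplane of $W_j+\operatorname{span}[Av_j]$ that does not contain $0$. Among its points of least norm, choose $r$ with the most zero components, and let $S$ be the set of their positions.

No other point of $F'$ vanishes on $S$. Indeed, on the line through $r$ and such a point, the norm would be locally affine and hence locally constant. We could then move along the line until a further component vanished. It follows that the only vectors of $W_j+\operatorname{span}[Av_j]$ vanishing on $S$ are the multiples of $r$.

Since $|r|\le|r'|<|r_{j-1}|$ and $F'\cap W_j=F$, we have $r\notin W_j$. We may therefore choose $S_j\subset S$, and (2.2) gives $r_j=r$. The next affine hull is contained in $F'$, which completes the induction. □

The hypothesis holds for every H-matrix with positive diagonal, and in particular for every nonsingular M-matrix. To see this, let $\langle A\rangle$ be the comparison matrix. Choose a positive vector $\omega$ with $\omega^T\langle A\rangle>0$, and take $\tau=1/\max_ia_{ii}$. The moduli of the entries of $I-\tau A$ then form the matrix $I-\tau\langle A\rangle$, whose weighted column sums are less than one. This covers the convection–diffusion matrix used in [8, § 6.4].

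**6. Some practical remarks.** The rules of § 5 are existence results. The first uses a Rayleigh quotient and the second a linear program, so neither preserves the low cost that motivates the process.

Our examples have order $p+1$, and extend to any larger order by taking a direct sum and padding $r_0$ with zeros. Keeping one more vector would solve them exactly. The lower bounds thus concern a value of $p$ fixed before the system is given. They do not cover restarts or other ways of extracting an approximate solution.

The examples also have exact zeros in their Lanczos bases. A perturbation can create new runs through very small pivots, and we make no claim about those runs. If small pivots are excluded, however, the divergence of Proposition 2 persists. Fix $\tau>0$, and allow only sets $S_j$ for which the corresponding minor of $[v_{j_0},\dots,v_j]$ has modulus at least $\tau$. By continuity, and because there are finitely many choices, the first $2n$ choices of any such run for sufficiently close data are also those of a run for the unperturbed data. The ordering is then admissible, and the relaxation (2.6), now written with $A^T$, still has spectral radius less than one. All these runs therefore fail to converge on an open set of systems, which includes unsymmetric ones.
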